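# No-Φ-Regret without Compactness: A Finite Proof of Convergence to Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Jafari, and Marks showed that, in a repeated finite game, the empirical distribution of play converges to the set of $\vec\Phi$-equilibria exactly when every player's average $\Phi_i$-regret converges to the negative orthant. Their proof rests on compactness, as does the standard short proof.

This paper replaces the topology with one finite induction on signs. The argument quotes no other theorem, and it proves more: up to constant factors, total positive average regret *is* the distance to equilibrium.

It is also shown that, when the theorem is applied to learning algorithms, the no-regret guarantee must cover opponents who react to past play. A guarantee against fixed action sequences does not suffice.

**Keywords** no-regret learning, convergence to equilibrium, error bounds

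## 1. Introduction

Several agents play a finite game over and over. Each looks back and asks whether it would have earned more by systematically replacing its actions according to some rule $\phi$, drawn from a finite set $\Phi_i$. The average gain it missed is its regret for that rule. The same question can be asked of a probability distribution over action profiles. If no agent gains from any of its rules, the distribution is a $\vec\Phi$-equilibrium.

The main result of Greenwald, Jafari, and Marks [5, Theorems 11 and 12] connects these notions. Positive regret vanishes if and only if the empirical distribution of play approaches the equilibrium set, so no-regret learners approach that set with probability 1.

Regrets are linear functions of the empirical distribution, and equilibria are the points where these functions are nonpositive. The only real step is therefore to show that a distribution which *nearly satisfies* the equilibrium inequalities is *near* one that satisfies them. This step is usually handed to a compactness theorem.

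We prove it directly, using the following picture. The hyperplanes on which the individual regrets vanish cut the simplex into finitely many polytopes. On each of them, total positive regret is linear and distance to equilibrium is convex. Hence the inequality "distance $\le C\cdot$ regret" need only be checked at finitely many points, where a large $C$ makes it true. Our proof (Lemma 3) dispenses even with the polytopes: it checks one arbitrary point of each sign pattern.

Sections 2 and 3 fix the definitions. Section 4 contains the whole proof. Section 5, on which that proof does not depend, examines the no-regret hypothesis. Section 6 compares our argument with earlier ones and credits its ingredients.

## 2. Φ-Regret

In this section, we recall the model of [5]. We write $\Delta(A)$ for the probability distributions on a finite set $A$, and $x^+$ for the coordinatewise positive part of $x$. Norms and distances $d$ are Euclidean, and the distance to the empty set is $+\infty$.

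### 2.1 Action Transformations

An agent has a finite action set $A$, its opponents have a joint action set $A'$, and its reward is $r:A\times A'\to\mathbb R$, extended linearly to mixed strategies. An *action transformation* is a map $\phi:A\to\Delta(A)$. Given play $(a_\tau,a'_\tau)_{\tau\ge1}$, the instantaneous and average regrets for $\phi$ are

$$\rho^\phi(a,a')=r(\phi(a),a')-r(a,a'),\qquad \bar\rho^{\,\phi}_t=\frac1t\sum_{\tau=1}^t\rho^\phi(a_\tau,a'_\tau).\tag{1}$$

For a finite set $\Phi$ of transformations, let $\bar\rho^{\,\Phi}_t=(\bar\rho^{\,\phi}_t)_{\phi\in\Phi}$. The distance from this vector to the negative orthant is $\|(\bar\rho^{\,\Phi}_t)^+\|$.

### 2.2 No-Φ-Regret Learning

A *learning algorithm* assigns an element of $\Delta(A)$ to each finite history of play. An *opponent* assigns a finitely supported distribution on $A'$ to each such history. In every round, the two actions are drawn independently given the history.

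**Definition 1 (No-Φ-Regret Learning)** *Given a finite set $\Phi$ of transformations, a learning algorithm has no $\Phi$-regret if, against every opponent, $\|(\bar\rho^{\,\Phi}_t)^+\|\to0$ with probability 1.*

Definition 3 of [5] also requires uniform convergence, which we will not need. It is phrased in terms of sequences of opposing actions, but it is applied there to the actions of other learners. Definition 1 makes that reading explicit. Section 5 shows that the convergence claim is false if only fixed sequences are allowed.

## 3. $\vec\Phi$-Equilibria

For the rest of the paper, an $n$-player game has finite action sets $A_i$ and rewards $r_i:S\to\mathbb R$, where $S=A_1\times\dots\times A_n$. Player $i$ has a finite set $\Phi_i$ of transformations of $A_i$, and $\vec\Phi=(\Phi_i)_{1\le i\le n}$.

Let $K$ be the set of pairs $k=(i,\phi)$ with $\phi\in\Phi_i$. For each such pair, define the linear function

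$$f_k(q)=\sum_{s\in S}q(s)\,\bigl[r_i(\phi(s_i),s_{-i})-r_i(s)\bigr],\qquad q\in\mathbb R^S.\tag{2}$$

When $q$ is a distribution, $f_k(q)$ is player $i$'s expected gain from applying $\phi$. In the notation of [5], it is $r_i(\tilde\phi(q))-r_i(q)$.

**Definition 2 ($\vec\Phi$-Equilibrium)** *Given a game and a vector $\vec\Phi$, a distribution $q\in\Delta(S)$ is a $\vec\Phi$-equilibrium if $f_k(q)\le0$ for all $k\in K$.*

The constant transformations yield coarse correlated equilibria. The transformations that replace a single action by another yield correlated equilibria.

Let $Z$ be the set of $\vec\Phi$-equilibria. It is convex, since it is defined by linear inequalities. It is also the zero set in $\Delta(S)$ of the *total positive regret*

$$g(q)=\sum_{k\in K}f_k(q)^+.\tag{3}$$

## 4. Convergence of No-$\vec\Phi$-Regret Learning

In this section, we show that a multiple of $g$ dominates any convex function that vanishes on $Z$. The convergence theorem follows by taking that function to be the distance to $Z$.

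**Lemma 3** *Given a convex function $h:\Delta(S)\to\mathbb R$ that vanishes on $Z$, there is a constant $C>0$ such that $h\le Cg$ on $\Delta(S)$.*

**Proof** Let $\ell$ range over the functions $f_k$ and the coordinate functions $q\mapsto q(s)$. The *pattern* of $q$ is the list of signs ($-$, $0$, or $+$) of the numbers $\ell(q)$. Pick one distribution of each pattern that occurs, and choose $C>0$ so that $h\le Cg$ at these finitely many points. This is possible because $h=0$ wherever $g=0$.

We prove $h(q)\le Cg(q)$ by strong induction on the number of nonzero signs in the pattern of $q$. Let $v$ be the chosen distribution with that pattern. If $q=v$, we are done. Otherwise, define $\theta$ and $w$ by

$$\theta=\min_{\ell:\ \ell(v)\ne0}\frac{\ell(q)}{\ell(v)},\qquad q=\theta v+(1-\theta)w.\tag{4}$$

Here $\theta>0$ because the patterns agree, and $\theta<1$ because $q(s)<v(s)$ for some $s$.

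By the choice of $\theta$, each number $(1-\theta)\ell(w)=\ell(q)-\theta\ell(v)$ is zero or has the sign of $\ell(v)$, and it is zero for a minimizing $\ell$. In particular, the coordinates of $w$, which sum to 1, are nonnegative. So $w$ is a distribution with fewer nonzero signs than $q$, and

$$h(q)\le\theta h(v)+(1-\theta)h(w)\le C\bigl[\theta g(v)+(1-\theta)g(w)\bigr]=Cg(q).\tag{5}$$

The last equality holds because $f_k(v)$ and $f_k(w)$ never have opposite signs. ∎

A *run* is any sequence $s_1,s_2,\ldots$ of action profiles. Its *empirical distribution* $z_t\in\Delta(S)$ gives each profile its frequency among the first $t$ rounds. The first assertion of the next theorem is Theorem 11 of [5].

**Theorem 4** *Given a game, a vector $\vec\Phi$ of finite sets of transformations, and a run, the average $\Phi_i$-regret of every player $i$ converges to the negative orthant if and only if $d(z_t,Z)\to0$. Moreover, if $Z\neq\emptyset$, there are constants $C$ and $L$, depending only on the game and $\vec\Phi$, such that*

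$$d(q,Z)\le C\,g(q)\quad\text{and}\quad g(q)\le L\,d(q,Z)\qquad\text{for all }q\in\Delta(S).\tag{6}$$

**Proof** By Equations 1 and 2, $f_{(i,\phi)}(z_t)$ is player $i$'s average regret for $\phi$. The regret condition therefore says that $g(z_t)\to0$.

Suppose $Z\ne\emptyset$. It suffices to prove Equation 6. The function $d(\cdot,Z)$ is convex, by the triangle inequality and the convexity of $Z$, so Lemma 3 gives the first bound. For every $p\in Z$, we have $f_k(q)\le f_k(q-p)\le\|f_k\|\,\|q-p\|$. This gives the second bound, with $L=\sum_k\|f_k\|$.

If $Z=\emptyset$, then Lemma 3 with $h\equiv1$ gives $g\ge1/C$, and both conditions fail. ∎

In words, regret and distance to equilibrium tend to zero together, and at the same rate. (The case $Z=\emptyset$ never occurs; see Corollary 8. Treating it spares us an existence theorem.) Theorem 12 of [5] now follows.

**Theorem 5** *Given a game and a vector $\vec\Phi$ of finite sets of transformations, if each player $i$ uses a no-$\Phi_i$-regret algorithm, then $d(z_t,Z)\to0$ with probability 1.*

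**Proof** The players other than $i$ together form an opponent for $i$. Hence $i$'s average regret converges to the negative orthant with probability 1. Apply Theorem 4 to each run in the intersection of these $n$ events. ∎

## 5. The Role of Reactive Opponents

Theorem 4 holds on every run, however that run is generated. Theorem 5 depends on the meaning of "no regret." In this section, we show that Definition 1 cannot be restricted to fixed sequences, and that it can be satisfied as it stands.

Say that an algorithm has *no $\Phi$-regret against fixed sequences* if for every $\epsilon>0$ there is a $t_0$ such that, for every sequence $a'_1,a'_2,\ldots$ chosen in advance,

$$P\bigl[\exists t\ge t_0:\ \|(\bar\rho^{\,\Phi}_t)^+\|\ge\epsilon\bigr]<\epsilon.\tag{7}$$

This is the literal reading of Definition 3 of [5].

**Proposition 6** *There are a symmetric two-player game and an algorithm with the following properties. The algorithm has no $\Phi$-regret against fixed sequences, for every finite $\Phi$. Yet when both players use it, $z_t$ stays at distance at least 1 from the set of coarse correlated equilibria.*

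**Proof** Each player's actions are the pairs of bits $(x,y)$ and one further action $\star$. A player earns 1 for playing $\star$ and 0 otherwise. The only coarse correlated equilibrium is thus the point mass at $(\star,\star)$.

Mark the opponent's bits with primes, and set $x'_0=0$. In round $t$, the algorithm tests whether nobody has yet played $\star$ and $y'_\tau=x_{\tau-1}$ for all $2\le\tau<t$. If so, it plays $(x_t,x'_{t-1})$, where $x_t$ is a fresh fair bit. If not, it plays $\star$. Once the test fails, it fails forever.

Fix the opposing sequence, and let $N$ count the rounds in which the algorithm does not play $\star$. The event $N\ge j+2$ requires $j$ fair bits to take prescribed values, so it has probability at most $2^{-j}$. Playing $\star$ causes no positive regret, so $\bar\rho^{\,\phi}_t\le N/t$ for every $\phi$. Equation 7 follows by choosing $j$ with $2^{-j}<\epsilon$ and then $t_0>(j+1)\sqrt{|\Phi|}/\epsilon$.

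When both players use the algorithm, each always echoes the other's previous fresh bit. Neither test ever fails, so $z_t(\star,\star)=0$ for all $t$. ∎

The next proposition is a form of the existence theorem of [5] that covers reactive opponents. Appendix A assembles its proof from known ideas.

**Proposition 7** *Given rewards in $[0,1]$ and a set $\Phi$ of $m<\infty$ transformations, there is a learning algorithm such that, against every opponent and for all $T\ge1$ and $\epsilon>0$,*

$$E\|(\bar\rho^{\,\Phi}_T)^+\|^2\le\frac{3m}{T},\qquad P\bigl[\exists t\ge T:\ \|(\bar\rho^{\,\Phi}_t)^+\|\ge\epsilon\bigr]\le\frac{6m}{\epsilon^2T}.\tag{8}$$

*In particular, the algorithm has no $\Phi$-regret.*

Any bounded rewards can be brought into $[0,1]$ by a positive affine change, which preserves both the equilibria and the no-regret property.

**Corollary 8** *Given a game with rewards in $[0,1]$ and a vector $\vec\Phi$ of finite sets of transformations, $Z$ is nonempty. If all players use the algorithm of Proposition 7, then $E\,d(z_t,Z)\le C|K|\sqrt{3/t}$, with $C$ as in Theorem 4.*

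**Proof** Under these algorithms, Theorem 5 gives a run with $d(z_t,Z)\to0$, so $Z\ne\emptyset$. By Equation 8 and the Cauchy–Schwarz inequality, player $i$ contributes at most $|\Phi_i|\sqrt{3/t}$ to $E\,g(z_t)$. Now apply Equation 6. ∎

## 6. Related Work

We now compare Section 4 with earlier proofs, and identify the sources of the ideas used in Sections 4 and 5.

### 6.1 On Proofs of Convergence

The link between learning and correlated equilibrium goes back to Foster and Vohra [4]. Hart and Mas-Colell [6] proved the equivalence in Theorem 4 for internal regret, and Greenwald, Jafari, and Marks [5] extended it to finite sets of transformations. The identification of average regret with $f_k(z_t)$ is taken from these papers.

The proof in [5] passes through a lemma on continuous maps from compact metric spaces, applied to one equilibrium constraint at a time. It leaves implicit one further compactness step, from approaching each constraint set to approaching their intersection.

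The simplest earlier proof we know is the subsequence argument used for correlated equilibria in [6] (see also [2, Chapter 7]), which carries over to $\vec\Phi$-equilibria. If regret vanished while a subsequence of $z_t$ stayed away from $Z$, the Bolzano–Weierstrass theorem would supply a limit point, and continuity would place that point in $Z$.

If Bolzano–Weierstrass is taken for granted, that argument is shorter to write than Lemma 3. Our simplification lies in what the proof requires. Lemma 3 is the entire argument, with no theorem behind it. It uses no subsequences, continuity, or completeness, and it is valid over any ordered field. It also gives the linear bound in Equation 6, which the subsequence argument does not. Compactness remains the appropriate tool outside the finite setting of [5], as in the work of Stoltz and Lugosi [13].

### 6.2 On Error Bounds for Linear Inequalities

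The first inequality in Equation 6 is not new. It is a special case of Hoffman's error bound [7], which we prove rather than quote.

The step in Equation 4, subtracting as much of a vector as the signs allow, comes from the conformal decompositions of Rockafellar [12]. It appears explicitly in Müller and Regensburger [11, Lemma 2]. Ekbatani, Natura, and Végh [3] survey these decompositions and related Hoffman-type bounds.

Those works decompose a vector into elementary vectors, whose existence and finiteness up to scaling must be established. Lemma 3 observes that arbitrary representatives of the sign patterns serve equally well here, and that convexity removes the need for a nearest point or for duality. The price is that we obtain no useful estimate of $C$.

### 6.3 On Reactive Opponents and Existence

The distinction between fixed and reactive opponents is well known. Cesa-Bianchi and Lugosi [2, Lemma 4.1] transfer external-regret bounds from the former to the latter for algorithms that ignore their own past actions. Li and Tewari [8, Theorem 4.5] exhibit an algorithm for which the transfer fails. Proposition 6 shows such a failure in self-play, under the exact definition in [5]. It uses the familiar device of following a script until the opponent departs from it, as in [9].

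In Appendix A, the quadratic potential is Blackwell's [1], and the regret-weighted matrix comes from [5, 6]. Averaging iterates in place of computing a fixed point follows Zhang, Anagnostides, Farina, and Sandholm [14]. The supermartingale step is standard in approachability theory [10].

## 7. Summary

We proved the convergence theorem of Greenwald, Jafari, and Marks, in both directions and for all finite sets of transformations, by one induction on sign patterns. The induction shows that distance to equilibrium and total positive regret are within constant factors of each other. Convergence of learning algorithms follows whenever their guarantees hold against reactive opponents, and it can fail when they hold only against fixed sequences.

## Appendix A. Proof of Proposition 7

We use Ville's maximal inequality: if $(Y_t)_{t\ge T}$ is a nonnegative supermartingale and $\lambda>0$, then $P[\exists t\ge T:Y_t\ge\lambda]\le E[Y_T]/\lambda$.

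**Proof** Treat distributions as row vectors, and let $[\phi]$ be the stochastic matrix whose row $a$ is $\phi(a)$. Fix $p\in\Delta(A)$. Let $R_t=t\bar\rho^{\,\Phi}_t$, with $R_0=0$.

In round $t$, put $w_\phi=(R^\phi_{t-1})^+$ and $W=\sum_\phi w_\phi$, so that $W\le mt$. If $W=0$, play $q_t=p$. Otherwise, play

$$q_t=\frac1t\sum_{j=0}^{t-1}pM^j,\qquad\text{where }M=\frac1W\sum_\phi w_\phi[\phi].\tag{9}$$

The sum telescopes to give $q_tM-q_t=(pM^t-p)/t$. Hence, for every $a'$,

$$\sum_a q_t(a)\sum_\phi w_\phi\,\rho^\phi(a,a')=W\,(q_tM-q_t)\cdot r(\cdot,a')\le\frac Wt\le m.\tag{10}$$

When $W=0$, the left side is zero, so the bound $m$ holds in that case too.

Let $X_t=\|R_t^+\|^2$. Since $((x+y)^+)^2\le(x^++y)^2$ and $|\rho^\phi|\le1$, we have

$$X_t\le X_{t-1}+2\sum_\phi w_\phi\,\rho^\phi(a_t,a'_t)+m.\tag{11}$$

Given the history $H_{t-1}$, the action $a_t$ has law $q_t$ and is independent of $a'_t$. Equations 10 and 11 therefore give $E[X_t\mid H_{t-1}]\le X_{t-1}+3m$. Thus $E[X_T]\le3mT$, which is the first bound.

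For $t\ge2$, we have $1/t^2+1/t\le1/(t-1)$. It follows that $Y_t=X_t/t^2+3m/t$ is a nonnegative supermartingale, with $E[Y_T]\le6m/T$. Ville's inequality with $\lambda=\epsilon^2$ gives the second bound. Letting $T\to\infty$ for each $\epsilon=1,\frac12,\frac13,\ldots$ gives convergence with probability 1. ∎
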